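# A short proof of the strong minimal point theorem in quasi ordered spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong minimal point existence theorem of Flores-Bazán, Gutiérrez and Novo, under its original hypotheses. The core of that theorem is the Brézis–Browder principle for a nondecreasing, possibly unbounded, extended real-valued function on a quasi ordered set whose nonincreasing sequences have lower bounds. We prove it by listing the rational numbers and descending below each of them in turn whenever this is possible. The argument needs neither Zorn's lemma nor ordinals. It also avoids the rescaling, the infima and the passage to the limit of the usual sequential proof.

**Keywords.** Quasi order, strong minimal point, Brézis–Browder principle, countably inductive set.

**Mathematics subject classification.** 06A06, 58E30, 46N10.

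## 1 Introduction

A common way to find a minimal point of a quasi ordered set is to look first for a point below which some monotone function is constant. The Brézis–Browder principle [1] provides such a point when the function is real-valued and bounded below and every nonincreasing sequence has a lower bound. Cârjă and Ursescu [2] showed that the function may be unbounded and may take infinite values (see also [4, Theorem 3.3]).

The main existence result of Flores-Bazán, Gutiérrez and Novo [3, Theorem 5.1] combines this unbounded principle with a weak condition under which a strong minimal point is obtained. Their results on strong solutions, Bishop–Phelps lemmas and Ekeland variational principles are deduced from it.

We know three ways of proving the principle on which this theorem rests.

1. In [3], Zorn's lemma gives a maximal chain on which the function is injective. A separability argument shows that this chain is lower bounded. This yields a vector principle of Zhu and Li [10], which is then specialized to scalar functions.
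2. One can construct by transfinite recursion an uncountable well-ordered family of points with strictly decreasing values, which is impossible (see [5] for this method).
3. The simplest proof known to us is sequential. One rescales the function to make it bounded, introduces its infimum over each lower section, approaches these infima with errors tending to zero, and passes to the limit (see [4, Theorems 3.2 and 3.3] and [9, Lemma 1 and Proposition 6]).

The objective of this work is to simplify the third proof. We keep its one recursion and remove the rescaling, the infima, the errors and the limit. The only property of the extended real line that we use, apart from its order axioms, is that a rational number lies between any two distinct points.

The device of meeting countably many requirements one at a time is classical. It appears in the Rasiowa–Sikorski lemma [7] and in the proof that countably closed forcing adds no real numbers [6, Chapter VII, §6]. The closest work on ordering principles is that of Turinici [9, Propositions 5 and 7]. He first proves the scalar principle by the third method, and then uses this device to pass from one function to countably many. Our observation is that the device, applied to the rational sublevel sets, already proves the scalar principle. We are not aware of this proof in the literature. The statements proved here are not claimed to be new.

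The paper is organized as follows. Section 2 fixes the notation. Section 3 proves the Brézis–Browder principle and compares the argument with the usual one. Section 4 completes the proof of [3, Theorem 5.1]. No cited result is used in the proofs.

## 2 Notations and preliminaries

Let $(X,\le)$ be a quasi ordered set, that is, a nonempty set with a reflexive and transitive relation. For $x\in X$ we write
$$S(X,x):=\{z\in X: z\le x\}.$$
The point $x$ is a *strong minimal point* if $S(X,x)=\{x\}$. Given another quasi ordered set $\mathcal V$, we denote by $\mathrm H(X,\mathcal V)$ the set of nondecreasing mappings from $X$ to $\mathcal V$.

A sequence $(x_n)\subset X$ is *nonincreasing* if $x_{n+1}\le x_n$ for all $n$. A set $A\subset X$ is *countably inductive* (CIO) if every nonincreasing sequence in $A$ has a lower bound in $A$. In [3], a lower bound $v$ is required only for a subsequence $(x_{n_k})$. The two definitions agree, since $v\le x_{n_k}\le x_n$ whenever $n_k\ge n$.

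A Hausdorff uniform space $(X,\mathcal U)$ with a quasi order is *nonincreasing sequentially complete* if all its nonincreasing Cauchy sequences converge.

## 3 The Brézis–Browder principle

**Theorem 3.1** (BRÉZIS–BROWDER PRINCIPLE). *Let $f:X\to[-\infty,+\infty]$ be nondecreasing, and let $u\in X$ be such that $S(X,u)$ is CIO. Then there exists $\bar x\le u$ such that $f(x)=f(\bar x)$ for all $x\le\bar x$.*

*Proof.* List the rational numbers as $q_1,q_2,\dots$ and put $x_0=u$. For $n\ge1$, choose $x_n\le x_{n-1}$ with $f(x_n)<q_n$ if such a point exists, and otherwise put $x_n=x_{n-1}$. Let $\bar x\le u$ be a lower bound of $(x_n)$.

Suppose that $x\le \bar x$ and $f(x)\ne f(\bar x)$. Then $f(x)<q_n<f(\bar x)$ for some $n$. As $x\le x_{n-1}$, the point $x$ was an available choice at step $n$. Hence $f(\bar x)\le f(x_n)<q_n$, a contradiction. $\square$

**Remark 3.1.** For comparison, the usual proof in its most economical form consists of the following steps.

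1. Replace $f$ by $g=\arctan\circ f$, with $\arctan(\pm\infty)=\pm\pi/2$.
2. Define $\beta(x)=\inf\{g(z):z\le x\}$, which is finite by the first step.
3. Choose $x_n\le x_{n-1}$ with $g(x_n)<\beta(x_{n-1})+1/n$, and take a lower bound $\bar x$.
4. For $x\le\bar x$, estimate $g(\bar x)\le g(x_n)<\beta(x_{n-1})+1/n\le g(x)+1/n$.
5. Let $n\to\infty$, and return from $g$ to $f$.

There the target at each step depends on the preceding point and has to be computed from an infimum. In Theorem 3.1 the targets are fixed in advance. Consequently steps 1, 2 and 5 disappear, and step 4 becomes one comparison at a single index. No auxiliary function is introduced, neither the arithmetic nor the completeness of $\mathbb R$ is used, and infinite values need no separate treatment. Both proofs use the axiom of choice only in the form of dependent choice, which cannot be avoided [9, Proposition 9].

**Remark 3.2.** Since the proof uses only order, it applies unchanged to some partially ordered ranges. Let $(\mathcal G,\trianglelefteq)$ be a partially ordered set with downward closed subsets $L_1,L_2,\dots$ such that
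$$y\trianglelefteq z,\quad y\ne z\quad\Longrightarrow\quad y\in L_n\ \text{ and }\ z\notin L_n\ \text{ for some } n. \tag{1}$$
Then Theorem 3.1 holds for $f\in\mathrm H(X,\mathcal G)$. Indeed, at step $n$ choose $x_n\le x_{n-1}$ with $f(x_n)\in L_n$ if possible. If $x\le\bar x$ and $f(x)\in L_n$, then $f(x_n)\in L_n$, and so $f(\bar x)\in L_n$. By (1), $f(x)=f(\bar x)$.

For example, (1) holds in a separable normed space ordered by a closed pointed convex cone $D$. Take $L_n=U_n-D$, where $(U_n)$ is a countable base of open sets. If $z-y\in D\setminus\{0\}$, then $y$ lies outside the closed set $z+D$. Thus some $U_n$ contains $y$ and misses $z+D$, which gives $y\in L_n$ and $z\notin L_n$.

**Remark 3.3.** We do not need, and do not reprove, the Zhu–Li principle [3, Corollary 4.1], whose assumption on $\mathcal G$ differs from (1). The maximal chain principle [3, Theorem 4.1] is not needed either, but its short proof can be put in the same form as ours.

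Let $\mathcal G$ be any partially ordered set and $\varphi\in\mathrm H(\mathcal V,\mathcal G)$. Let $M$ be maximal among the chains of $\mathcal V$ on which $\varphi$ is injective (these chains form the family $\mathcal F_\varphi$ of [3]). If $v$ is a lower bound of $M$, then $\varphi(v)\in\varphi(M)$, since otherwise $v$ could be added to $M$. So $\varphi(v)$ is the least element of $\varphi(M)$. Therefore $\varphi$ is constant on the set of lower bounds of $M$, and in particular on $S(\mathcal V,\bar v)$ for each lower bound $\bar v$. This is the assertion of [3, Theorem 4.1].

## 4 Existence of strong minimal points

The following is [3, Theorem 5.1], with its three assertions numbered. Parts (ii) and (iii) are deduced from part (i) as in [3].

**Theorem 4.1** (EXISTENCE OF STRONG MINIMAL POINTS). *Let $X$ and $\mathcal V$ be quasi ordered sets, $J\in\mathrm H(X,\mathcal V)$, $\phi\in\mathrm H(\mathcal V,\mathbb R\cup\{+\infty\})$ and $u\in X$. Write $f=\phi\circ J$.*

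*(i) If $S(X,u)$ is CIO, then there exists $\bar x\in S(X,u)$ such that $f(x)=f(\bar x)$ for all $x\in S(X,\bar x)$.*

*(ii) If $S(X,u)$ is CIO and condition (a) holds, then the point $\bar x$ in (i) can be chosen so that $S(X,\bar x)=\{\bar x\}$.*

> *(a) For every $x\in S(X,u)$ with $x\in\operatorname{argmin}_{S(X,x)}f$, there exists $x'\in S(X,x)$ with $\operatorname{argmin}_{S(X,x')}f=\{x'\}$.*

*(iii) If $(X,\mathcal U)$ is a nonincreasing sequentially complete Hausdorff uniform space, then the CIO assumption in (i) and (ii) can be replaced by conditions (b) and (c).*

> *(b) Every nonincreasing sequence in $S(X,u)$ has a Cauchy subsequence.*
>
> *(c) If a nonincreasing sequence $(x_n)\subset S(X,u)$ converges to $x$, then $x\le x_n$ for all $n$.*

*Proof.* (i) The function $f$ is nondecreasing, so Theorem 3.1 applies.

(ii) The point $\bar x$ given by (i) minimizes $f$ on $S(X,\bar x)$. By (a), there is $x'\le\bar x$ with $\operatorname{argmin}_{S(X,x')}f=\{x'\}$. Since $f$ is constant on $S(X,x')\subset S(X,\bar x)$, this set of minimizers is the whole of $S(X,x')$. Thus $S(X,x')=\{x'\}$, and $x'$ satisfies the conclusions of both (i) and (ii).

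(iii) Let $(x_n)\subset S(X,u)$ be nonincreasing. By (b) it has a Cauchy subsequence $(x_{n_k})$. This subsequence is nonincreasing, so it converges to some $x\in X$. By (c), $x\le x_{n_k}\le u$ for all $k$. Hence $S(X,u)$ is CIO, and (i) and (ii) apply. $\square$

**Remark 4.1.** The words "can be chosen" in (ii) make explicit what is meant in [3], where the proof also passes from $\bar x$ to $x'$. This step cannot be omitted. If $X=\{0,1\}$ has its usual order, $f$ is constant and $u=1$, then (a) holds and $\bar x=1$ satisfies (i), but only $0$ is a strong minimal point.

## References

[1] H. Brézis, F. E. Browder. A general principle on ordered sets in nonlinear functional analysis. *Adv. Math.* 21:355–364, 1976.

[2] O. Cârjă, C. Ursescu. The characteristics method for a first order partial differential equation. *An. Şt. Univ. "Al. I. Cuza" Iaşi Mat.* 39:367–396, 1993.

[3] F. Flores-Bazán, C. Gutiérrez, V. Novo. A Brézis–Browder principle on partially ordered spaces and related ordering theorems. Preprint 2010-09, CI²MA, Universidad de Concepción, 2010.

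[4] A. H. Hamel, C. Zălinescu. Minimal element theorems revisited. arXiv:1805.12193, 2018.

[5] W. A. Kirk. Transfinite methods in metric fixed-point theory. *Abstr. Appl. Anal.* 2003(5):311–324, 2003.

[6] K. Kunen. *Set Theory. An Introduction to Independence Proofs.* North-Holland, Amsterdam, 1980.

[7] H. Rasiowa, R. Sikorski. A proof of the completeness theorem of Gödel. *Fund. Math.* 37:193–200, 1950.

[8] M. Turinici. Brezis–Browder principle and dependent choice. *An. Şt. Univ. "Al. I. Cuza" Iaşi Mat.* 57:263–277, 2011. (Contains the full proof of [9, Proposition 9].)

[9] M. Turinici. Gauge Brezis–Browder principles and dependent choice. arXiv:1302.5415, 2013.

[10] J. Zhu, S. J. Li. Generalization of ordering principles and applications. *J. Optim. Theory Appl.* 132:493–507, 2007.
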